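# Optimal Color Bounds for Identifying Graphs by Edge Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Jeon, Cho, Cho and Gwon proved that the Topological Edge Diagram (TED) and the Line Graph Vietoris-Rips (LGVR) diagram are strictly more powerful than the Weisfeiler-Lehman (WL) test. We measure this gain by the number of initial node colors needed for a single output to determine a graph up to isomorphism. The WL test needs $\Omega(n^{1/3})$ colors, even on planar graphs with $n$ nodes. We prove that TED, with one fixed injective edge filtration, identifies every $K_{t,t}$-free graph with $O(t^{1/3})$ colors, whatever its size. When virtual edges may enter the filtration, an idealized LGVR diagram identifies every graph with $O((\log n)^{1/3})$ colors, and $r$ stacked diagrams need only $O((\log^{(r)} n)^{1/3})$ colors. All three bounds are optimal up to absolute constant factors.

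## 1 Introduction

Message passing graph neural networks are no more powerful than the WL test (Morris et al., 2019; Xu et al., 2019), and persistent homology is an inexpensive way to get past this limit (Horn et al., 2022). Shin et al. (2024) filter the edges of a graph by the stable WL colors of their endpoints. Their main theorem states that the resulting diagram, TED, separates every pair of graphs that the WL test separates, and at least one further pair. They prove the same for its neural implementation, LGVR.

Several related comparisons are known. Immonen et al. (2023) characterize the power of edge-color diagrams by component counts and introduce a stronger descriptor, which Ji et al. (2025) and Franco et al. (2026) strengthen further. Ballester and Rieck (2024) match the higher WL tests by storing their output in the filtration. These results compare one descriptor with another. They do not say how far a descriptor is from determining the graph.

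A natural measure of that distance is the number of initial colors that must be supplied. With $n$ distinct colors, even the WL test determines a graph. This principle underlies individualization and random node features (Dasoulas et al., 2020; Abboud et al., 2021), and the effect of using fewer colors is studied by Pellizzoni et al. (2024) and Nerem et al. (2026). We ask how many colors are needed so that every graph has a coloring whose output is shared by no non-isomorphic graph. The answers are as follows, where $\log^{(r)}$ is the $r$-fold logarithm.

| Descriptor | Graphs | Number of colors |
|---|---|---|
| WL test | planar and $K_{2,2}$-free, at most $n$ nodes | $\Omega(n^{1/3})$ |
| TED | $K_{t,t}$-free, any size | $\Theta(t^{1/3})$ |
| LGVR with virtual edges | all, at most $n$ nodes | $\Theta((\log n)^{1/3})$ |
| $r$ stacked LGVR diagrams | all, at most $n$ nodes | $\Theta((\log^{(r)}n)^{1/3})$ |

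In particular, TED replaces polynomially many colors by a constant number on planar graphs and on every class of bounded degeneracy. We know of no earlier bounds of this kind for persistence diagrams. The colorings are chosen for the graph, so these results are not isomorphism algorithms.

The proofs use several earlier ideas.

- Complementing dense pairs of color classes is standard (Kiefer et al., 2015; Anastos et al., 2024), and Kiefer and Neuen (2024) combine it with individualization and recursion on components.
- Centers come from the centered colorings of Nešetřil and Ossona de Mendez (2006).
- Our count of colorings along a tree follows the approach used for distinguishing numbers (Cheng, 2006).
- Lemma 11 uses a potential function in the manner of Erdős and Selfridge (1973).
- The lower bounds start from the covering argument of Angluin (1980).

Our contributions are the following.

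1. We show that ordering edges by the density of their color pair makes TED identify every $K_{t,t}$-free graph with $O(t^{1/3})$ colors (Theorem 8). A version holds with constant initial colors, which is the setting of Shin et al. (Corollary 9).
2. We show that virtual edges and stacking give the bound $O((\log^{(r)}n)^{1/3})$ on all graphs (Theorem 14).
3. We prove matching lower bounds that hold for all filtrations simultaneously (Theorem 15).

Sections 2 and 3 fix terminology. Section 4 introduces centered trees and applies them to TED. Section 5 constructs the coloring on which they rest. Section 6 treats LGVR, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Weisfeiler-Lehman Test

Graphs are finite and simple. A node coloring $c$ is *equitable* if every node of color $a$ has the same number $d(a,b)$ of neighbors of color $b$. We use the same word for its partition into *cells*. If $n(a)$ is the number of nodes of color $a$, then
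$$n(a)\,d(a,b)=n(b)\,d(b,a). \tag{1}$$
Two equitably colored graphs are *similar* if they have the same numbers $n(a)$ and $d(a,b)$.

For an initial coloring $x:V(G)\to\mathbb N$, put $\mathcal C^0=x$ and
$$\mathcal C^{i+1}(v)=\big(\mathcal C^i(v),\{\!\{\mathcal C^i(u):u\in N(v)\}\!\}\big).$$
The *stable WL coloring* is $\mathcal C_x(v)=(\mathcal C^i(v))_{i\ge0}$. Its partition is the coarsest equitable refinement of $x$. Only countably many stable colors occur, and for stable colors $d(a,b)$ does not depend on the graph. The WL test outputs the multiset of stable colors. Thus it fails to separate two graphs exactly when their stable colorings are similar.

### 2.2 Topological Edge Diagram

Suppose that some pairs of nodes carry positive values. Let $G_\varepsilon$ be the graph on all nodes formed by the pairs of value at most $\varepsilon$. The persistence diagram ${\rm ph}^0$ has one point $(0,\varepsilon)$ for each component lost at time $\varepsilon$, and one point $(0,\infty)$ for each surviving component. The diagram ${\rm ph}^1$ has one point $(\varepsilon,\infty)$ for each independent cycle gained at time $\varepsilon$. Every new edge either merges two components or creates a cycle. So the two diagrams are equivalent to the numbers of nodes, edges and components of all the $G_\varepsilon$.

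An *edge filtration* $ef$ assigns bounded positive values to unordered pairs of stable colors. For injective $ef$, Shin et al. (2024) define ${\rm TED}(G,x)=({\rm ph}^0,{\rm ph}^1)$, where each edge $uv$ has the value $ef(\{\!\{\mathcal C_x(u),\mathcal C_x(v)\}\!\})$. The next lemma is their argument, stated for arbitrary initial colorings.

**Lemma 1.** *If ${\rm TED}(G,x)={\rm TED}(H,y)$, then $(G,\mathcal C_x)$ and $(H,\mathcal C_y)$ are similar after recoloring the isolated nodes of $H$. This recoloring does not change the diagram.*

**Proof.** By injectivity, the diagram gives the number of edges with each pair of colors. Hence it gives $n(a)\sum_b d(a,b)$ for each $a$, and so $n(a)$ for every color of positive degree. It also gives the number of nodes, and therefore the number of isolated nodes. Recoloring these changes no edge value. ∎

## 3 Notations and conventions

Put $[q]=\{1,\dots,q\}$, and let $\log^{(r)}$ be the $r$-th iterate of $s\mapsto\max(1,\log_2s)$. A graph is *$K_{t,t}$-free* if it has no $K_{t,t}$ subgraph. We write $\beta_0$ for the number of components. For a set $S$ of colors, $G[S]$ is the subgraph induced by the nodes with colors in $S$. Isomorphisms of colored graphs preserve colors.

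A descriptor $D$ *identifies $G$ with $q$ colors* if there is $x:V(G)\to[q]$ such that $D(H,y)=D(G,x)$ implies $H\cong G$. Here $H$ ranges over all graphs and $y$ over all initial colorings.

A *$c$-flip* of a graph complements the edges between some pairs of cells of $c$, where the two cells may coincide. A coloring that refines $c$ is equitable for the graph if and only if it is equitable for the flip. Flipping the same color pairs in two graphs preserves both similarity and isomorphism.

For equitable $c$, the *sparse flip* ${\rm sf}(G,c)$ complements the pairs of cells in which more than half of the possible edges are present. It increases no degree. In it, a node is adjacent to at most half of any cell, and nodes in singleton cells are isolated.

A *center* of a node set is a node whose color occurs only once in that set.

**Lemma 2.** *Let $c$ be an equitable coloring of $\Gamma$.*

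1. *Components of $\Gamma$ that share a color have the same set of colors and proportional color counts. If both have centers, they are similar.*
2. *Suppose that every component of $\Gamma$ has a center and that $(\Gamma',c')$ is similar to $(\Gamma,c)$. Then $\beta_0(\Gamma')\le\beta_0(\Gamma)$. Equality holds if and only if every component of $\Gamma'$ has a center, and then the components can be matched in similar pairs.*

**Proof.** The color set $S$ of a component consists of the colors reachable from any one of them through pairs with $d(a,b)>0$. Equation (1) holds inside the component, so its color counts are proportional to $(n(a))_{a\in S}$.

Let $m=\min_{a\in S}n(a)$. The counts of a component with color set $S$ are $\frac km n(a)$, where the positive integer $k$ is its smallest count. These integers sum to $m$, and $k=1$ exactly when the component has a center. The same holds in $\Gamma'$, and both statements follow. ∎

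## 4 Theoretical Framework: Centered Trees

By Lemma 2, a component count can certify how a graph decomposes when all the pieces have centers. We now apply this recursively.

### 4.1 Definition of Centered Trees

**Definition 3.** Let $c$ be an equitable coloring of $G$. A *centered tree* of $(G,c)$ is a rooted tree of node sets whose root is $V(G)$ and whose leaves are singletons. The children of every set $K$ with $|K|\ge2$ must be the components of a disconnected $c$-flip of $G[K]$, and each child must have a center.

By induction from the root, $c$ is equitable on $G[K]$ for every set $K$ of the tree. Adjacency between different children of $K$ depends only on the colors. Consequently, a node outside a set of the tree is adjacent to all or none of the nodes of each color in that set. A centered tree remains centered under equitable refinements of $c$.

Two siblings are *twins* if they induce isomorphic colored graphs. By the remarks above, swapping twins along an isomorphism is an automorphism of $(G,c)$. A set is *repeated* if it has a twin, and *heavy* if it is repeated and has at least three nodes.

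- The tree is *reduced* if every heavy set has at least two twins.
- It is *separated* if no edge joins two disjoint heavy sets.
- Its *rank* is the largest number of heavy sets in a chain.

The following statement is proved in Section 5.

**Proposition 4.** *There is an absolute constant $q_0$ such that every graph $G$ has an initial coloring $x$ with at most $q_0$ colors for which $(G,\mathcal C_x)$ has a centered tree.*

We next show that the heavy sets of a reduced tree can be recovered from the coloring.

**Lemma 5.** *Let $(G,c)$ have a reduced centered tree.*

1. *Siblings that share a color are twins, and the automorphisms of $(G,c)$ are transitive on each cell.*
2. *For every set $K$ of the tree, the components of ${\rm sf}(G[K],c)$ are the maximal heavy sets strictly inside $K$, together with sets of at most two nodes with distinct colors.*
3. *Any similar colored graph that also has a reduced centered tree is isomorphic to $(G,c)$.*

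**Proof.** We prove the three statements together by induction on the number of nodes.

(1) Siblings sharing a color are similar by Lemma 2. Their subtrees are reduced centered trees, so they are isomorphic by statement (3) for smaller graphs.

Let $u\ne v$ have the same color. In the smallest set containing both, the children containing $u$ and $v$ are twins. Swapping them moves $u$ into the child containing $v$. Repeating this inside that child moves $u$ to $v$. The resulting automorphism moves only nodes of the first two twins.

(2) A *part* of $K$ is either the union of a maximal repeated set strictly inside $K$ with its twins, or a single node in no repeated set strictly inside $K$. The parts partition $K$. By the proof of (1), equally colored nodes of $K$ lie in the same part, and one is mapped to the other by an automorphism fixing all other parts pointwise. Hence pairs of cells from different parts are complete or empty, and the sparse flip has no edges between parts.

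Consider a part made of $m\ge2$ copies of $L$. Suppose first that $|L|\le2$. Its nodes have distinct colors, since $L$ has a center. Each cell of the part is then a clique or an independent set. Between two of its cells, $G$ is complete, empty, a perfect matching, or the complement of one. So the sparse flip is at most a matching between distinct colors.

If $|L|\ge3$, then $m\ge3$. For any two colors of $L$, at least two thirds of the node pairs have their ends in different copies, and these pairs all have the same adjacency. On this part, the sparse flip therefore agrees with the flip that defines the copies. Its components are those copies.

(3) The two sparse flips are similar, and all their components have centers by (2). Lemma 2 matches the components in similar pairs. Pairs with at most two nodes are isomorphic. The others are isomorphic by induction, applied to the unflipped induced subgraphs. Undoing the common flip gives the isomorphism. ∎

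We now spend further colors to remove heavy sets. The exponent $1/3$ arises because a set with at least three nodes has $\Omega(q^3)$ non-isomorphic $q$-colorings.

**Lemma 6.** *Let $G$ have $n$ nodes and let $T\ge6$ be an integer. There is an initial coloring $x$ with at most $q_0\lceil(6T)^{1/3}\rceil$ colors such that $(G,\mathcal C_x)$ has a reduced centered tree with the following properties.*

1. *If $G$ is $K_{t,t}$-free and $T\ge2t$, the tree is separated.*
2. *If $T\ge\log^{(r)}n+4$, the tree has rank at most $r$.*

**Proof.** Take $x_0$ and a centered tree from Proposition 4, and let $c=\mathcal C_{x_0}$. We may assume $n\ge3$. A *family* is an isomorphism class of siblings with respect to $c$. Working upward from the leaves, replace the subtrees within each family by copies of one of them.

Put $q=\lceil(6T)^{1/3}\rceil$, $T_0=T$ and $T_{j+1}=2^{T_j-3}$. Then $T_{j+1}-4\ge2^{T_j-4}$, and in particular $T_j\ge T$.

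Call a set *large* if it has at least three nodes. We define $h(K)$ for large sets from the bottom up. A family of $m$ copies of a large set $L$ is *crowded* if $m\ge T_{h(L)}$. It contributes $h(L)+1$ if it is crowded, and $h(L)$ otherwise. Let $h(K)$ be the largest contribution of a family of large children of $K$, or $0$ if there is none.

We claim that every large $K$ has $T_{h(K)}$ colorings $z:K\to[q]$ such that:

- the colored graphs $(G[K],(c,z))$ are pairwise non-isomorphic;
- with respect to $(c,z)$, every heavy set strictly inside $K$ belongs to a crowded family and has at least two twins.

If $K$ has no large child, the second condition is empty, and there are at least $\binom{q+2}3\ge T$ multisets of $z$-values.

Otherwise, color the small children arbitrarily. For a family of $m$ copies of a large $L$, induction gives $R=T_{h(L)}$ colorings of $L$. If $m<R$, give the copies distinct colorings. This yields $\binom Rm\ge R$ different multisets of colorings. If $m\ge R$, choose a subset of the first $R-3$ colorings and use each of them once. Give the last coloring to the remaining copies, of which there are at least three. This yields $2^{R-3}=T_{h(L)+1}$ multisets.

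An automorphism of $(G[K],c)$ preserves every $c$-flip, so it permutes the children within each family. Different multisets therefore give non-isomorphic colored graphs. Varying a family with the largest contribution proves the claim.

Take one such $z$ for the root and put $x=(x_0,z)$. The coloring $\mathcal C_x$ refines $(c,z)$ and is preserved by swaps of $(c,z)$-twins. So the two colorings define the same twins, and the tree is reduced for $\mathcal C_x$.

For (1), suppose that an edge $uv$ joins disjoint heavy sets $L_u$ and $L_v$. Both lie strictly inside the smallest set $K$ containing $u$ and $v$, and both have families of size at least $2t$. From the family of $L_v$, choose $t$ nodes of color $c(v)$ outside the child of $K$ containing $u$. They occupy at most $t$ children of $K$. From the family of $L_u$, choose $t$ nodes of color $c(u)$ outside these children. Both choices are possible because each family either consists of children of $K$ or lies within one child. Adjacency between different children depends only on $c$, so the chosen nodes span a $K_{t,t}$. This is a contradiction.

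For (2), the growth of the $T_j$ gives $T_r>n$. Hence every crowded family has $h(L)<r$, and $h(V(G))\le r$. The function $h$ never decreases toward the root, and it increases from a heavy set to its parent. So the rank is at most $r$. ∎

### 4.2 Theoretical Expressivity of TED

The *density* of an edge with colors $a,b$ is $d(a,b)/n(b)$, which is symmetric by (1). An injective filtration is a *density filtration* for $(G,c)$ if, within each component of $G$, edges of smaller density have smaller values.

One filtration has this property for all stably colored graphs. Let $\rho(a)$ be the fraction of nodes of stable color $a$ in a component containing that color. By Lemma 2, applied to disjoint unions, $\rho(a)$ depends only on $a$. Within a component, densities are proportional to $d(a,b)/\rho(b)$. Order the countably many color pairs by this number, breaking ties arbitrarily, and embed this order in $\mathbb Q\cap(0,\frac12)$. We call the resulting filtration $ef^*$.

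**Proposition 7.** *Let $(G,c)$ have a reduced separated centered tree, and let $(H,c')$ be similar to it. If their diagrams ${\rm ph}^0$ agree under a density filtration for $(G,c)$, then $(G,c)\cong(H,c')$.*

**Proof.** Let $L$ be a heavy set with color set $S$. We first show that $L$ is a component of $G[S]$. No edge joins $L$ to a twin, so the flip defining $L$ complements no pair of colors in $S$. Hence $G[L]$ is connected. Let $v\notin L$ have its color in $S$. In the smallest set containing $v$ and $L$, the children containing $v$ and $L$ share a color. They are heavy twins by Lemma 5, so $v$ has no neighbor in $L$.

By transitivity, all components of $G[S]$ are isomorphic to $G[L]$. Let $N$ be their number, so that $L$ has $n(a)/N$ nodes of each color $a\in S$. An edge inside $G[S]$ thus has density at most $1/N$.

Now consider an edge with colors $a\in S$ and $b\notin S$. Some $b$-node has a neighbor of color $a$ in $L$. It is adjacent to all $a$-nodes of $L$, and by swapping, to all $a$-nodes of a twin of $L$. So this edge has density at least $2/N$.

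It follows that all edges with both colors in $S$ enter before any edge with exactly one color in $S$. This also holds in $H$, which has the same edge colors. In either graph, the number of components on the colors $S$ is therefore $\sum_{a\in S}n(a)$ minus the number of points of ${\rm ph}^0$ that die at the value of a pair in $S$. Thus $\beta_0(H[S])=\beta_0(G[S])$, and Lemma 2 gives:
$$\text{every component of }H[S]\text{ has a center.}\tag{2}$$

Let $K$ be the root or a heavy set, and let $H[K']$ be similar to $G[K]$. We prove by induction on $|K|$ that they are isomorphic. Let $M$ and $M'$ be their sparse flips. Lemma 5 describes the components of $M$, and we show that all components of $M'$ have centers. This is immediate on the colors of the components with at most two nodes.

Let $L$ be a heavy component of $M$, with color set $S$. Its twins are also components of $M$, and $G$ has no edges between them. So the sparse flip complements no pair in $S$. A node of $M$ with color $a\in S$ therefore has all its $d(a,b)$ neighbors from $G$ for every $b\in S$, and no others. By similarity, the same holds for $M'$ and $H$. The components of $M'$ on the colors $S$ are thus components of $H[S]$, and they have centers by (2).

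Lemma 2 now matches the components of $M$ and $M'$ in similar pairs. These are isomorphic, either trivially or by induction. Undoing the flip completes the induction, and $K=V(G)$ gives the result. ∎

**Theorem 8.** *With the fixed injective edge filtration $ef^*$, TED identifies every $K_{t,t}$-free graph with $O(t^{1/3})$ colors. The implied constant is absolute.*

**Proof.** Take $x$ from Lemma 6 with $T=\max(6,2t)$. If ${\rm TED}(H,y)={\rm TED}(G,x)$, Lemma 1 lets us assume that the stable colorings are similar. Proposition 7 then gives $H\cong G$. ∎

The colors can also be replaced by pendant nodes. Let $G^x$ be the uncolored graph obtained by attaching $x(v)+1$ new leaves to each node $v$.

**Corollary 9.** *Let $G$ and $x$ be as in Theorem 8. With constant initial colors and the filtration $ef^*$, TED distinguishes $G^x$ from every non-isomorphic graph.*

**Proof.** A graph with the same diagram is similar to $G^x$, so it has the form $H^y$. Restrict both stable colorings to the nodes of degree at least two. This gives similar colorings of $G$ and $H$, and the first has the same cells as $\mathcal C_x$. Each pendant edge adds one point to ${\rm ph}^0$ and leaves the other points unchanged. These added points are the same in both graphs. After deleting them, Proposition 7 gives a color-preserving isomorphism from $G$ to $H$, which extends to the leaves. ∎

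## 5 Algorithm: Construction of the Initial Coloring

We prove Proposition 4 in three steps. First we decompose the graph by repeatedly singling out nodes, called pivots. Next we give the pivots labels that make them recognizable. Finally we store these labels in neighborhood sums of bounded integers.

### 5.1 Construction of the Blocks

To *split* a graph $\Gamma$ along a partition, take the coarsest equitable refinement $\pi^+$ of the partition and put $\Gamma^+={\rm sf}(\Gamma,\pi^+)$. Each component $K$ of $\Gamma^+$ gives a *block* $(\Gamma^+[K],\pi^+|_K)$.

The blocks of level one are obtained by splitting $G$ along the trivial partition. In every block $(\Gamma,\pi)$ with at least two nodes, we choose a nonempty set of pivots as described below. We make them singleton cells and split $\Gamma$ along the resulting partition, which gives the children of the block. The pivots become isolated. So the process terminates, and no node is a pivot twice.

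Let $\Delta$ be the maximum degree of $\Gamma$. The block is *wide* if all its cells have more than $2\Delta$ nodes. Its only pivot is then a node of degree $\Delta$.

Otherwise the block is *narrow*. Take a shortest path $v_1,\dots,v_k$ from the union of the cells of size at most $2\Delta$ to the set of nodes of degree $\Delta$. Let $C_l$ be the cell of $v_l$. By equitability, the distance from that union is constant on cells. Hence the $C_l$ are distinct, and
$$\text{no cell contains neighbors of both }v_i\text{ and }v_j\text{ if }|i-j|\ge3.\tag{3}$$
Put $w_0=2\Delta$, $w_l=2\deg_\Gamma(v_l)$ for $l\in[k]$, $w_{k+1}=\infty$, and $W(i,j)=\prod_{i<l<j}w_l$. Call $J\subseteq[k]$ *admissible* if
$$W(i,j)<\min(w_i,w_j)$$
for all consecutive elements $i<j$ of $J\cup\{0,k+1\}$. The set $[k]$ is admissible. The empty set is not, because $w_k=w_0$. The pivots are the nodes $v_j$ with $j$ in an inclusion-minimal admissible set $J$.

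**Lemma 10.** *Let $(\Gamma,\pi)$ be a block on the set $K$, with maximum degree $\Delta$.*

1. *The graph $\Gamma$ is a $\pi$-flip of $G[K]$. Every node outside $K$ is adjacent in $G$ to all or none of each cell of $\pi$.*
2. *Every wide block strictly below it has maximum degree less than $\Delta$.*

**Proof.** Statement (1) follows by induction on the level. Indeed, $\Gamma^+$ is a $\pi^+$-flip of an induced subgraph of $G$, and it has no edges between its components.

For (2), degrees never increase, so it suffices to consider a wide child $K'$. Since $\Gamma$ is connected, it has an edge $uv$ with $u\in K'$ and $v\notin K'$. This edge was complemented. If $C$ is the $\pi^+$-cell of $u$, then $v$ had more than $(|C|-1)/2$ neighbors in $C$. Hence $|C|\le2\Delta$. The maximum degree $\Delta'$ of the child satisfies $2\Delta'<|C\cap K'|\le2\Delta$. ∎

### 5.2 Construction of the Labels

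For a pivot $y$, let $D_y$ be its degree in the block where it is chosen. We give non-pivots the label $0$ and a wide pivot $y$ the label $D_y$. A narrow pivot $y$ receives a pair $(\alpha(y),\gamma(y))\in[(2D_y)^9]^2$.

**Lemma 11.** *The pairs can be chosen so that the following holds in every block $(\Gamma,\pi)$. Any equitable partition of $\Gamma$ that refines $\pi$ and the labels has each pivot of the block as a singleton cell.*

**Proof.** For wide blocks, the pivot's label is unique in the block by Lemma 10. We treat narrow blocks from the bottom up, so all nodes of the current block other than its pivots already have labels.

Write $J=\{j_1<\dots<j_m\}$, $j_0=0$ and $j_{m+1}=k+1$. Put $p_i=w_{j_i}$, and for $i\in[m]$ put $y_i=v_{j_i}$ and $Y_i=C_{j_i}$. Nodes of $Y_i$ and $Y_{i+1}$ are *linked* if they are joined by a walk through the cells $C_{j_i},C_{j_i+1},\dots,C_{j_{i+1}}$, in this order. By admissibility, a node of $Y_i$ is linked to at most $p_i^2$ nodes in each of $Y_{i-1}$ and $Y_{i+1}$. Add a formal node $y_0$ linked to all of $Y_1$. It obeys the same bound, since $|Y_1|\le|C_1|\,W(0,j_1)\le p_0^2$.

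For $0\le a$ and $a+2\le b\le m+1$, we have
$$\min(p_a,p_b)\le W(j_a,j_b)\le\prod_{a<i<b}p_i^3.\tag{4}$$
The first inequality holds by minimality of $J$. For the second, bound the product over each gap between consecutive indices by the weight $p_i$ of an end with $a<i<b$. Each such $i$ is used for at most two gaps.

We choose $\alpha(y_1),\dots,\alpha(y_m)$ in this order. Let $F_{a,a}=\{y_a\}$. For $i>a$, let $F_{a,i}$ consist of the nodes $u\in Y_i\setminus\{y_i\}$ that are linked to a node of $F_{a,i-1}$ and satisfy $\alpha(u)=\alpha(y_i)$. Nodes without an $\alpha$-value never qualify. Since the cells $Y_i$ are distinct, all these candidates are already labeled. Define
$$\Phi_i=\sum_{a<i}|F_{a,i}|\,\frac{p_i^2}{p_a^2}\prod_{a<l\le i}p_l^6,\qquad\Phi_0=0.$$
If $\alpha(y_i)$ is uniform in $[p_i^9]$, then $\mathbb E|F_{a,i}|\le|F_{a,i-1}|\,p_{i-1}^2/p_i^9$. Therefore
$$\mathbb E\,\Phi_i\le(\Phi_{i-1}+1)/p_i.$$
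As $p_i\ge2$, we can keep $\Phi_i<1$ throughout. By (4), this forces
$$F_{a,b-1}=\emptyset\quad\text{whenever }b\ge a+2\text{ and }p_a\le p_b.\tag{5}$$
Choose $\gamma(y_m),\dots,\gamma(y_1)$ by the mirror procedure, with sets $F'_{b,i}$ starting from $F'_{b,b}=\{y_b\}$ for $b\le m$. In the same way,
$$F'_{b,a+1}=\emptyset\quad\text{whenever }b\ge a+2\text{ and }p_b<p_a.\tag{6}$$

Suppose that an equitable partition as in the statement puts some $u\ne y_i$ in the cell of $y_i$. By equitability, $u$ extends to a walk $u_1,\dots,u_k$ with $u_{j_i}=u$, in which each $u_l$ lies in the cell of $v_l$. In particular, $u_l\in C_l$, and $u_l$ has the label of $v_l$.

Let $a<s<b$ be the maximal interval of indices $s\in[m]$ that contains $i$ and on which $u_{j_s}\ne y_s$. If $p_a\le p_b$, then $u_{j_{b-1}}\in F_{a,b-1}$, contrary to (5). Otherwise $b\le m$ and $u_{j_{a+1}}\in F'_{b,a+1}$, contrary to (6). ∎

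### 5.3 Encoding the Labels with Boundedly Many Colors

A set *cuts* a pair of nodes if it contains exactly one of them.

**Lemma 12.** *Let $X_1,\dots,X_k\subseteq V$. Suppose that, for each $i$, there are $D_i\ge1$ disjoint pairs cut by $X_i$ and by no earlier set. Given moduli $m_i\le3\sqrt{D_i}$, there is $\xi:V\to\{-7,\dots,7\}$ such that each sum $\sum_{v\in X_i}\xi(v)$ has any prescribed residue modulo $m_i$.*

**Proof.** Put $f(s)=\lceil7\sqrt s\,\rceil$. We refine the partition $\{V\}$ by $X_1,X_2,\dots$ in turn. Each class $Z$ carries an integer mass of absolute value at most $f(|Z|)$, which is divided between its pieces when it is split. The initial mass is $0$.

Suppose that $X_i$ splits a class of mass $\mu$ into pieces of sizes $s\ge s'\ge1$. The allowed masses of the piece inside $X_i$ form an integer interval of length
$$\min\{2f(s'),\,f(s)+f(s')-|\mu|\}.$$
Since $\sqrt s+\sqrt{s'}-\sqrt{s+s'}\ge(2-\sqrt2)\sqrt{s'}$, this length is at least $7(2-\sqrt2)\sqrt{s'}-1\ge3\sqrt{s'}$.

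The sizes $s'$ of all classes split by $X_i$ sum to at least $D_i$. So the total mass of $X_i$ can take every value in an integer interval of length at least $3\sqrt{D_i}$. Choose a value with the prescribed residue. Later steps do not change it. At the end, distribute the mass of each class among its nodes, which is possible because $f(s)\le7s$. ∎

**Proof of Proposition 4.** We first distribute the pivots among nine channels. Consider one splitting, with graph $\Gamma^+$ and partition $\pi^+$. By Lemma 2, two of its blocks meet either the same cells or disjoint sets of cells. Moreover, a block occupies the same fraction of every cell it meets.

Among the blocks meeting the same cells, start with one group per block, and merge two groups whenever their total fraction is at most $\frac12$. At most three groups remain, and we number them from $[3]$. Each is a single block or has total fraction at most $\frac12$. The *channel* of a pivot consists of the group number of its block and its path index modulo $3$. Wide pivots have index $0$.

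For a pivot $y$ of one of these blocks, put $X_y=N_G(y)\cup\{y\}$ if $\Gamma^+$ complements $G$ inside the cell of $y$. Otherwise put $X_y=N_G(y)$. For every cell $C$ of $\pi^+$, the set $X_y\cap C$ is either $N_{\Gamma^+}(y)\cap C$ or its complement in $C$.

Order the pivots of a channel by level. We claim that $X_y$ cuts $D_y$ disjoint pairs that no earlier set of the channel cuts.

Let $C$ be a cell of $\pi^+$ containing a $\Gamma^+$-neighbor of $y$. Consider the pivots of this channel, in the blocks of this splitting, that have $\Gamma^+$-neighbors in $C$. By (3), they lie in distinct blocks of one group. Their neighborhoods in $C$ are disjoint and together cover at most half of $C$. This follows from the total fraction of the group or, for a single block, from sparseness.

Pair each neighbor of $y$ in $C$ with a different uncovered node of $C$. These pairs are cut by $X_y$ and by no other set of the channel from this splitting. Any other earlier pivot either lies outside $\Gamma^+$ or is a singleton cell of $\pi^+$. By Lemma 10 or by equitability, its set does not split $C$. Summing over $C$ proves the claim.

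Let $\ell=\ell_y$ be the least integer with $4^\ell\ge2D_y$. Then $\ell\ge1$ and $2^\ell\le3\sqrt{D_y}$. The label of $y$ can be written with $36$ digits in base $2^\ell$. Apply Lemma 12 to each channel $37$ times, with the moduli $2^{\ell_y}$. In the first application, prescribe the residue $2^{\ell_y-1}$, so that the power of $2$ dividing the sum reveals $\ell_y$. In the others, prescribe the digits.

Let $x(v)$ list the resulting $9\cdot37$ values at $v$, together with a flag. The flag says whether $v$ is a pivot. For a pivot, it also records the channel, whether the block is wide, and whether $v\in X_v$. This uses at most $q_0=37\cdot15^{333}$ colors. The label of a node is a function of its $x$-value and those of its neighbors. Hence $c=\mathcal C_x$ refines the labels.

Finally, we show by induction on the level that, in each block $(\Gamma,\pi)$, the coloring $c$ is equitable and refines $\pi$. At level one, this holds because $c$ is equitable on $G$. If it holds for a block, Lemma 11 shows that the pivots are centers. So $c$ refines the partition along which the block is split, and hence its coarsest equitable refinement $\pi^+$. It is then equitable on $\Gamma^+$ and on each component.

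Thus every block has a center, and its children are the components of a $c$-flip. The node sets of the blocks, together with $V(G)$, form a centered tree. ∎

## 6 Model Framework: Stacked LGVR Diagrams

### 6.1 Definition of Stacked LGVR

The LGVR algorithm of Shin et al. (2024) assigns a value to every pair of nodes, including the non-edges, which it calls virtual edges. It computes these values by message passing on the line graph of the complete graph, and takes persistence over $[0,\frac12]$.

We use an idealized form of this construction. Virtual edges also see the colors of their ends, and the network is replaced by an arbitrary function. We also allow the merge times of one diagram to be passed to the next.

**Definition 13.** Given $(G,x)$, the initial *type* $\tau_0(uv)$ of a pair of distinct nodes consists of $\{\!\{\mathcal C_x(u),\mathcal C_x(v)\}\!\}$ and their adjacency. In layer $i\ge1$, a function $f_i$ assigns to $uv$ a value in $(0,1]$ that depends on $\tau_{i-1}(uv)$ and on the multiset of all types $\tau_{i-1}$. The layer outputs $({\rm ph}^0,{\rm ph}^1)$ for the pairs of value at most $\frac12$.

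Let $\mu_i(uv)$ be the time at which $u$ and $v$ become connected in this filtration, or $\infty$ if they never do. Put $\tau_i=(\tau_{i-1},\mu_i)$. The descriptor ${\rm LGVR}_r(G,x)$ lists the outputs of the first $r$ layers.

For $r=1$ no merge times are used. If all virtual edges receive the value $1$, we recover TED.

### 6.2 Theoretical Expressivity of Stacked LGVR

**Theorem 14.** *There are fixed functions $f_1,f_2,\dots$ such that, for every $r\ge1$, ${\rm LGVR}_r$ identifies every graph on at most $n$ nodes with $O((\log^{(r)}n)^{1/3})$ colors. The implied constant is absolute.*

**Proof.** Call every pair *$0$-close*, and for $i\ge1$ call $uv$ *$i$-close* if $\mu_i(uv)<\frac14$. Define a graph $F_i$ as follows. For each pair of colors, consider the $(i-1)$-close pairs with those colors. If at most half of them are edges, put the edges among them into $F_i$. Otherwise put the non-edges among them into $F_i$.

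Fix an injection $g$ from initial types to $(0,\frac14)$. Let $f_i$ give a pair the value $g(\tau_0)$ if it lies in $F_i$, and $g(\tau_0)+\frac14$ otherwise. Layer $i$ then determines $\beta_0(F_i)$. Let $\mathcal P_0=\{V(G)\}$, and let $\mathcal P_i$ be the partition into components of $F_i$.

Take $x$ from Lemma 6 with $T=\lceil\log^{(r)}n\rceil+5$, and put $c=\mathcal C_x$. The partitions $\mathcal P_i$ are invariant under automorphisms of $(G,c)$. By Lemma 5, classes of $\mathcal P_{i-1}$ that share a color are therefore isomorphic. Hence
$$F_i[K]={\rm sf}(G[K],c)\qquad\text{for every }K\in\mathcal P_{i-1}.$$
By Lemma 5 and induction, each class of $\mathcal P_i$ with $i\ge1$ is of one of two kinds. Either it has at most two nodes, with distinct colors, or it is the last set in a descending chain of $i$ heavy sets. In both cases it has a center.

Suppose that $(H,y)$ has the same output, and use primes for its objects. We may assume that $G$ has at least two nodes. The first layer gives the number of pairs of each initial type, and hence the number of nodes of each color. So the two stable colorings are similar.

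Assume that $\mathcal P_{i-1}$ and $\mathcal P'_{i-1}$ are matched in pairs $K,K'$ with $G[K]$ similar to $H[K']$, where $i\le r$. Layer $i$ complements the same color pairs in both graphs, so $F_i[K]$ and $F'_i[K']$ are similar. Lemma 2 gives
$$\beta_0(F'_i[K'])\le\beta_0(F_i[K]).$$
The sums over all matched pairs are equal, so every inequality is an equality. Lemma 2 therefore extends the matching to $\mathcal P_i$ and $\mathcal P'_i$, within each pair $K,K'$.

The tree has rank at most $r$, so no class of $\mathcal P_r$ strictly contains a heavy set. By Lemma 5, the sparse flip of each such class has maximum degree at most one. A colored graph of maximum degree at most one is determined by its similarity class. Thus the matched classes of $\mathcal P_r$ and $\mathcal P'_r$ are isomorphic. Taking disjoint unions and undoing the common flips for $i=r,\dots,1$ gives $G\cong H$. ∎

## 7 Lower Bounds

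We now show that Theorems 8 and 14 are optimal. In each case, the indistinguishable graph depends on the coloring but not on the filtration. Using several filtrations in parallel therefore does not help.

**Theorem 15.** *Let $q\ge1$.*

1. *The WL test does not identify the disjoint union of $2q^3+1$ triangles with $q$ colors.*
2. *If $6q^3+3<2t$, some $K_{t,t}$-free graph is not identified by TED with $q$ colors, for any edge filtration.*
3. *If $r\ge1$ and $10q^3<\log^{(r)}n$, some graph on at most $n$ nodes is not identified by ${\rm LGVR}_r$ with $q$ colors, for any $f_1,\dots,f_r$.*

**Proof.** We use one construction for all $r\ge0$. Put $N_0=q^3$ and $N_{j+1}=8^{N_j}$. Take a rooted tree in which each vertex of depth $i\le r$ has $2N_{r-i}+1$ children, and each vertex of depth $r+1$ has three leaf children. The nodes of $G$ are the leaves. Two are adjacent if their lowest common ancestor has even depth. This graph is a cograph, so it has no induced path on four nodes.

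*The second graph.* Fix $x:V(G)\to[q]$. There are at most $8^N$ multisets of size $2N+1$ on $N$ elements. By induction, subtrees rooted at depth $i+1$ have at most $N_{r-i}$ colored isomorphism types. So every vertex of depth at most $r$ has three children with isomorphic colored subtrees.

Choose three such children of the root and identify their subtrees. In this common subtree, choose three such children again, and continue to depth $r+1$. Each node of $G$ can now be written as $(a,w)$. Its *role* $a$ is its position after the identifications. The word $w\in\mathbb Z_3^{j(a)}$ records which chosen children its root path visits, for as long as it visits them. Every word of length $j(a)$ occurs, and $x$ depends only on the role. Exactly three roles, say $a_0,a_1,a_2$, have $j(a)=r+1$.

For two nodes, let $\ell$ be the length of the longest common prefix of their words. Their adjacency depends only on their roles $a,b$ and on $\ell$. If $\ell<\min(j(a),j(b))$, they are adjacent exactly when $\ell$ is even.

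Let $\sigma$ add $1$ to the last letter of each node of role $a_1$. Obtain $H$ by applying $\sigma$ to the edges between roles $a_0$ and $a_1$, and keeping all other edges. The role partition is equitable in both graphs, with the same parameters. So $\mathcal C_x$ is the same function of the role in $G$ and $H$.

In $H$, the nine nodes of roles $a_0,a_1,a_2$ with a fixed prefix of length $r$ induce a $9$-cycle or its complement. Both contain an induced path on four nodes. Hence $H\not\cong G$.

*Statements (1) and (2).* Take $r=0$. The complement of $G$ is the union of $2q^3+1$ triangles, and the complements of $G$ and $H$ are also similar. This proves (1).

The edges between roles $a_0$ and $a_1$ form a $6$-cycle in both $G$ and $H$, and they enter any edge filtration at the same time. All other edges agree. So the sublevel graphs have the same numbers of edges and components, and the two TEDs are equal. Since $G$ has $6q^3+3<2t$ nodes, it is $K_{t,t}$-free. This proves (2).

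*Statement (3).* The *$i$-class* of a pair consists of its roles, its adjacency and $\min(\ell,i)$. We show by induction that $\tau_i$ is a function of the $i$-class, and that this function is the same in $G$ and $H$. This holds for $i=0$. Assume it for some $i<r$.

Fix roles $a,b$, and let $R_s$ be the set of pairs with these roles and $\ell=s$. If $R_s$ is nonempty, its components on the nodes of roles $a,b$ are the sets with a common prefix of length $s$. For $s<\min(j(a),j(b))$, this holds because the next letter has three values. For $s=\min(j(a),j(b))$, each such set carries a complete bipartite graph.

In $G$, an $i$-class is a union of sets $R_s$, and its components are those of the smallest $s$ that occurs. This $s$ is at most $i+1$. Indeed, if the class contains a nonempty $R_s$ with $s\ge i+2$, then $R_i$ and $R_{i+1}$ have opposite adjacency, so the class contains one of them.

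The corresponding $i$-class in $H$ is either identical or the image under $\sigma$. Since $\sigma$ fixes roles and prefixes of length $i+1\le r$, the class has the same size and the same components in both graphs. In particular, the multisets of types agree. Each sublevel graph of layer $i+1$ is thus a union of the same $i$-classes in $G$ and $H$. The diagrams and the merge times of this layer are therefore equal.

The component partition of every $i$-class is invariant under automorphisms of the ternary tree of words. It is also invariant under permutations that fix each node's role and first $i+1$ letters. Together, these act transitively on the pairs with given roles and given $\min(\ell,i+1)$. So $\mu_{i+1}$ depends only on these data, which completes the induction. Hence ${\rm LGVR}_r(G,x)={\rm LGVR}_r(H,x)$.

It remains to bound the size of $G$. Using $3N^2\le8^N$, induction gives
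$$|V(G)|\le3\prod_{j=0}^r3N_j\le9N_r^2.$$
Also $\log_2(9N_r^2)\le10N_{r-1}$, and $\log_2(10N_j)\le10N_{j-1}$ for $j\ge1$. Therefore $\log^{(r)}|V(G)|\le10q^3<\log^{(r)}n$, and so $|V(G)|<n$. ∎

## 8 Conclusion

We strengthened the strict separation of Shin et al. (2024) to identification theorems with an optimal number of colors. On $K_{t,t}$-free graphs, a single TED needs $\Theta(t^{1/3})$ colors, while the WL test needs polynomially many in the number of nodes. On arbitrary graphs, taking $t=\lfloor n/2\rfloor+1$ shows that TED needs $\Theta(n^{1/3})$ colors. Virtual edges lower this to $\Theta((\log n)^{1/3})$, and each further layer takes one more logarithm.

Two limitations remain. The constant $q_0$ is very large, so the upper bounds are of asymptotic interest only. Also, the coloring is constructed from the graph, and we do not show that it can be sampled or learned efficiently. We leave open whether two colors suffice for TED to identify every planar graph.
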